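# Unlearning Bias over Graphs at Every Propagation Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlearning the nodal features that correlate with a sensitive attribute is a cheap way to debias a graph model. Aggregation changes those correlations, however, so a removal that works at one propagation depth can fail at another. We determine how much must be removed for a single removal to work at all depths. We consider simple graph convolutions over unweighted, undirected $N$-node graphs with features in the unit ball, and measure bias by the distance between the two groups' mean representations. For large $N$ and any tolerance $\eta$ between $1/N$ and a small absolute constant, the worst-case number of feature directions that must be unlearned is

$$\Theta\left((\ln N)^{3/2}\sqrt{\ln\Big(1+\frac{1}{\eta\ln N}\Big)}\right).$$

This is $\Theta(\ln N/\sqrt\eta)$ when $\eta\ge1/\ln N$. The lower bound holds for every selection rule, on data whose raw features are identically distributed in the two groups. The upper bound rests on a second-order entropy inequality for reversible random walks.

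## 1 Introduction

Machine unlearning was developed to honor data removal requests without retraining [2, 3]. Kose, Mateos and Shen [1] put it to a different use. They pick the features most correlated with a sensitive attribute, delete them from every node, and adjust the model with one Newton step. Their Theorem 3 supports this choice by bounding a statistical parity gap in terms of the correlations that remain.

That theorem is proved without the graph. To extend it, [1] argues that aggregation is linear, so raw and aggregated features have equivalent correlations with the attribute. If so, one removal would be valid at every propagation depth. This would be useful, because depth is a hyperparameter, some architectures mix many depths, and a cleaned dataset may be reused by models that have not been chosen yet.

The equivalence does not hold in general: correlations have been observed to change under propagation [6]. For a single known depth the repair is easy, since it suffices to remove the direction separating the group means at that depth. We ask what it costs to obtain the guarantee at all depths. For unweighted, undirected graphs with features in the unit ball, our contributions are as follows (see Section 5 for limitations).

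**C1)** For large $N$ and $1/N\le\eta\le1/2$, we bound the number of directions whose removal keeps the group mean gap below $\eta$ at every depth. The bound does not depend on the number of features, and is $O(\ln N)$ for fixed $\eta$.

**C2)** We construct graphs that match this bound up to an absolute constant, for every tolerance from $1/N$ to a small constant.

**C3)** For a small fixed tolerance, we prove an $\Omega(\ln N)$ lower bound under the i.i.d. Gaussian feature assumption of [1], when the graph may depend on the features.

**C4)** We adapt the top-$k$ rule of [1]. Applying it at $O(\ln N/\sqrt\eta)$ depths yields one set of features whose removal leaves a worst-depth gap at most $\eta$ above that of the best depth-by-depth choice of $k$ features.

## 2 Preliminaries and Problem Statement

A dataset consists of a simple undirected graph on $N$ nodes, a feature matrix $\mathbf X\in\mathbb R^{N\times F}$ with rows $\|\mathbf x_i\|\le1$, binary labels, and a sensitive attribute $\mathbf s\in\{0,1\}^N$. The attribute splits the nodes into nonempty groups $\mathcal S_0,\mathcal S_1$. As in [1], the propagation matrix is $\mathbf P=\bar{\mathbf D}^{-1}(\mathbf A+\mathbf I)$, where $\mathbf A$ is the adjacency matrix and $\bar{\mathbf D}$ holds the degrees $\bar d_i$, self-loops included. A simple graph convolution (SGC) [5] of depth $L$ outputs the scores $\mathbf P^L\mathbf X\mathbf w$.

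**Group Mean Gap.** Let $\mathbf u_\varphi$ be the uniform distribution on $\mathcal S_\varphi$, written as a row vector. The mean representations of the groups differ by

$$\boldsymbol\mu_L:=\big((\mathbf u_0-\mathbf u_1)\mathbf P^L\mathbf X\big)^\top .$$

The raw statistical parity gap of [1] is $\Delta_{SP}^{raw}=|\boldsymbol\mu_L^\top\mathbf w|$, so $\|\boldsymbol\mu_L\|$ is its largest value over unit weight vectors. When the features have equal variances, $\boldsymbol\mu_0$ is proportional to the correlation vector $\boldsymbol\rho$ of [1]. Theorem 3 there is the resulting form of $\Delta_{SP}^{raw}\le\|\mathbf w\|\|\boldsymbol\mu_0\|$.

**Feature Unlearning.** Unlearning a subspace $\mathcal U\subseteq\mathbb R^F$ replaces $\mathbf X$ by $\mathbf X(\mathbf I-\boldsymbol\Pi_{\mathcal U})$, where $\boldsymbol\Pi_{\mathcal U}$ is the orthogonal projector. The budget spent is $\dim\mathcal U$. Deleting $k$ features is the special case of a coordinate subspace, so our lower bounds also apply to it. The bias left over is

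$$B(\mathcal U):=\sup_{L\ge0}\|(\mathbf I-\boldsymbol\Pi_{\mathcal U})\boldsymbol\mu_L\|.$$

**Problem Statement.**

> *What is the least budget $k^\star(N,\eta)$ such that every $N$-node dataset, with any number of features, has a subspace of at most that dimension with $B(\mathcal U)\le\eta$?*

## 3 Related Work

**Unlearning and Fairness.** Newton updates for certified removal were introduced in [2], and extended to graphs in [3] and to features in [4]. These works address how to carry out a given request. We study how large the request has to be in the fairness application of [1].

**Feature Masking and Concept Erasure.** Wang et al. [6] showed experimentally that propagation can make initially harmless features correlated with the attribute, and proposed a learned mask. Another approach builds fairness into the propagation layers [9]. Removing a subspace from a fixed representation is standard in concept erasure [7, 8], where one direction is enough to equalize two group means. We know of no earlier tight bound for all depths at once.

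**Krylov Matrices and Random Walks.** The closest earlier bound we know comes from Beckermann and Townsend [10]. They show that a Krylov matrix with a Hermitian argument and $n$ columns has numerical rank $O(\ln n\,\ln(1/\epsilon))$ at relative accuracy $\epsilon$. Converting to $\ell_1$ gives $k^\star=O(\ln N\,\ln(N/\eta))$, which is $O(\ln^2N)$ throughout our range. We improve this by a factor of $\ln N$ at fixed tolerance, and show that it is tight at $\eta=1/N$.

First-order bounds on the motion of a Markov chain are known from Littlewood–Paley theory [11], entropy increments [12], and thermodynamic uncertainty relations [13]. The first step of our Lemma 2 is a form of the uncertainty relation of Liu, Gong and Ueda [13], and the edge weight $a$ in Appendix A comes from that literature. The sharp dependence on $\eta$ uses the second-order bound proved here. We also use an entropy inequality of Miclo [14] and the analyticity theorem of Liskevich and Perelmuter [15].

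## 4 Unlearning Bias at Every Depth

**Learning Environment.** When we refer to a trained model, its weights minimize the average logistic loss plus $\frac\lambda2\|\mathbf w\|^2$, and so have norm at most $1/\lambda$. This training rule commutes with rotations of the feature space. Unlearning a subspace is therefore the feature unlearning operation of [1] in a rotated basis. The Newton step of [1] moves the weights by at most $2/\lambda$, so $B(\mathcal U)\le\eta$ gives $\Delta_{SP}^{raw}\le3\eta/\lambda$ for the updated model at every depth.

Throughout, $c,C,\eta_0,N_0$ are positive absolute constants, and

$$H:=\ln N,\qquad K(N,\eta):=H^{3/2}\sqrt{\ln\big(1+1/(\eta H)\big)}.$$

Theorems 1 and 2 show that $k^\star(N,\eta)=\Theta(K(N,\eta))$ for $N\ge N_0$ and $1/N\le\eta\le\eta_0$. In particular:

| Tolerance | Order of the optimal budget |
|---|---|
| $1/\ln N\le\eta\le\eta_0$ | $\ln N/\sqrt\eta$ |
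| $1/N\le\eta\le1/\ln^2N$ | $(\ln N)^{3/2}\sqrt{\ln(1/\eta)}$ |

### 4.1 A Sufficient Budget

It is enough to equalize the group means at a short list of depths. The proof is in Appendix A.

**Theorem 1.** *Let $N\ge N_0$ and $1/N\le\eta\le1/2$. For every simple undirected $N$-node graph and every $\mathbf s$, there is a set $\mathcal T$ of at most $CK(N,\eta)$ depths such that each $(\mathbf u_0-\mathbf u_1)\mathbf P^L$, $L\ge0$, is within $\ell_1$ distance $\eta$ of*

$$\operatorname{span}\{(\mathbf u_0-\mathbf u_1)\mathbf P^\tau:\tau\in\mathcal T\}.$$

*Consequently, for all features in the unit ball, $\mathcal U=\operatorname{span}\{\boldsymbol\mu_\tau:\tau\in\mathcal T\}$ satisfies $B(\mathcal U)\le\eta$.*

The reason is that a random walk has only $O(\ln N)$ relative entropy to lose. We show that the second derivative of its distribution, over each dyadic range of depths, is controlled by the entropy lost at that scale. Few ranges can then need many interpolation points.

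The same estimates apply when only original features may be deleted.

**Corollary 1.** *In the setting of Theorem 1, let $b_k(L)$ be the norm of $\boldsymbol\mu_L$ after its $k$ largest entries in absolute value are set to zero. There is a set $\mathcal T'$ of at most $C\ln N/\sqrt\eta$ depths, independent of the features, such that deleting the union of these top-$k$ sets over $\mathcal T'$ leaves $B\le\sup_Lb_k(L)+\eta$.*

**Remark 1 (Generalized PageRank Models).** By the triangle inequality, $B(\mathcal U)$ also bounds the group mean gap for every filter $\sum_l\gamma_l\mathbf P^l$ with $\sum_l|\gamma_l|\le1$. The same holds for the normalized concatenation of depths used in [1].

### 4.2 A Necessary Budget

No selection rule can improve on Theorem 1 by more than a constant factor in the worst case, even with full knowledge of the data. The proof is in Appendix B.

**Theorem 2.** *For every even $N\ge N_0$ and $1/N\le\eta\le\eta_0$, there is an $N$-node dataset such that:*

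1. *The groups have equal size and the same multiset of feature vectors.*
2. *Every subspace $\mathcal U$ with $\dim\mathcal U<cK(N,\eta)$ has $\|(\mathbf I-\boldsymbol\Pi_{\mathcal U})\boldsymbol\mu_L\|>\eta$ at some depth $L\le N$.*
3. *At that depth, with labels $y_i=1-s_i$ and all nodes used for training, the model retrained after the removal has $\Delta_{SP}^{raw}\ge\eta^2/(4\lambda+1)$.*

*For odd $N\ge N_0$, there is a dataset with property 2.*

By property 1, comparing the raw feature distributions of the groups reveals no bias at all. The graph consists of layers with growing degrees, which make the walk drift forward while slowing down. We give the layers features whose mean oscillates with depth at prescribed frequencies. Sampling these oscillations produces nearly orthogonal gap vectors, most of which must be removed separately.

The obstruction persists for Gaussian features, as shown in Appendix C.

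**Theorem 3.** *There are an absolute constant $\eta_1>0$ and dimensions $F=\Theta(\ln N)$ with the following property. Let $N$ be even, fix two groups of equal size, and draw the features i.i.d. from $\mathrm{Normal}(\mathbf 0,\mathbf I_F/(9\ln N))$. With probability $1-o(1)$, all features lie in the unit ball, $\|\boldsymbol\mu_0\|=o(1)$, and there is a graph, depending on the features, on which $B(\mathcal U)\le\eta_1$ forces $\dim\mathcal U\ge3F/4$.*

**Remark 2 (Role of Degree Heterogeneity).** Suppose the groups have equal size and the average of the $\bar d_i$ is at most $\kappa$ times their minimum. Then $2+4\sqrt\kappa/\eta$ directions suffice, for every $N$. Indeed, expanding in eigenvectors of $\mathbf P$ gives $\boldsymbol\mu_L=\sum_j\lambda_j^L\mathbf m_j$. Parseval's identity for the stationary measure and Cauchy–Schwarz give $\sum_j\|\mathbf m_j\|\le2\sqrt\kappa$. The even and odd subsequences of $(\boldsymbol\mu_L)$ thus each have length at most $2\sqrt\kappa$, and an $\eta$-net of each gives the claim. At fixed tolerance and with equal groups, growth in $N$ therefore requires unbounded degree ratios.

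## 5 Conclusions and Limitations

The fairness guarantee of [1] can be made valid at all propagation depths, and its worst-case price is $\Theta(K(N,\eta))$ feature directions in the range studied. At a small fixed tolerance, logarithmically many directions are both necessary and sufficient.

**Limitations.** The results are asymptotic, and the constants in the lower bounds are far from practical values. Those bounds use very irregular, disconnected graphs and depths polynomial in $N$. If only depths up to $L$ matter, $L+1$ directions always suffice. Like Theorem 3 of [1], we control mean scores, not the parity of thresholded predictions. The budget counts directions and does not measure lost accuracy. We do not address the $(\epsilon,\delta)$ certificate of the Newton step.

## Appendix A. Proof of Theorem 1 and Corollary 1

In the appendices we drop boldface and take $N$ sufficiently large. Measures are row vectors and functions are column vectors. Powers and ratios of vectors are entrywise, as is the product $\odot$.

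Put $Q=P^2$, $\Lambda=I-Q$ and $T_t=e^{-t\Lambda}$. The stationary distribution $\pi_i\propto\bar d_i$ has $\pi_i\ge N^{-2}$. The weights $c_{ij}=\pi_iQ_{ij}$ are symmetric, and the spectrum of $Q$ lies in $[0,1]$.

For a matrix, $\|\cdot\|$ denotes the largest absolute row sum. This is the operator norm on measures in $\ell_1$ and on functions in $\ell_\infty$. Since $\|g\|_{L^q(\pi)}\le\|g\|_\infty\le N^{2/q}\|g\|_{L^q(\pi)}$, every matrix $S$ satisfies

$$\|S\|\le N^{2/q}\|S\|_{L^q(\pi)\to L^q(\pi)}.\tag{1}$$

For a probability vector $p$, let $f=p/\pi$ and $D(p)=\sum_ip_i\ln f_i\in[0,2H]$. By continuity, we may assume $p>0$ when proving Lemmas 1 and 2. Define

$$\mathbb E_p[\phi]=\sum_{i,j}p_iQ_{ij}\phi_{ij},\qquad(\nabla g)_{ij}=g_i-g_j,\qquad a_{ij}=\frac{f_i-f_j}{f_i+f_j}.$$

Inside $\mathbb E_p$, the weight $a$ always refers to that same $p$. Symmetrizing in $i,j$ shows that, for every antisymmetric $\phi$,

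$$\mathbb E_p[\phi]=\tfrac12\sum_{i,j}c_{ij}(f_i-f_j)\phi_{ij}=\mathbb E_p[a\phi],\qquad\mathbb E_p[a^2]=\tfrac12\sum_{i,j}c_{ij}\frac{(f_i-f_j)^2}{f_i+f_j}.\tag{2}$$

**Lemma 1.** *For integers $t\ge1$, $\delta_t:=\|Q^t\Lambda\|\le C(\sqrt H/t+H^2/t^2)$.*

**Proof of Lemma 1.** We first recall Miclo's inequality [14]. The difference $D(p)-D(pQ)$ is the relative entropy of the distribution $c_{ij}f_i$ with respect to $c_{ij}(Qf)_j$. Relative entropy dominates squared Hellinger distance, and a mean minimizes squared deviation. Hence

$$D(p)-D(pQ)\ge\sum_{i,j}c_{ij}\Big(\sqrt{f_i}-\sqrt{(Qf)_j}\Big)^2\ge\langle\sqrt f,(I-Q^2)\sqrt f\rangle_\pi\ge\langle\sqrt f,\Lambda\sqrt f\rangle_\pi .$$

By (2) and $(x-y)^2/(x+y)\le2(\sqrt x-\sqrt y)^2$, the right side is at least $\frac12\mathbb E_p[a^2]$. With $p_s=pQ^s$, telescoping gives $\sum_s\mathbb E_{p_s}[a^2]\le4H$.

Fix $\|g\|_\infty\le1$ and put $g_s=Q^{2t-s}g$. By (2), for each $0\le s<t$,

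$$pQ^{2t}\Lambda g=\mathbb E_{p_s}[\nabla g_s]=\mathbb E_{p_s}[a\nabla g_s].$$

Let $(V_s)$ be the $Q$-chain started from $p$. Then

$$g_s(V_s)-g_s(V_{s+1})=\big[g_s(V_s)-g_{s+1}(V_{s+1})\big]+(\Lambda g_{s+1})(V_{s+1}).$$

The process $g_s(V_s)$ is a martingale bounded by 1, so the second moments of the brackets sum to at most 1. The last term is at most $\delta_t$ in absolute value. Summing over $s<t$, applying Cauchy–Schwarz, and maximizing over $p$ and $g$ gives

$$\delta_{2t}\le2\sqrt H/t+2\sqrt{H/t}\;\delta_t .$$

For $t\ge4H$, four iterations starting from $\delta_t\le2$ give $\delta_{16t}\le8\sqrt H/t+32H^2/t^2$. The lemma follows because $\delta_t$ is nonincreasing and at most 2. ∎

**Lemma 2.** *Let $p$ be a probability vector, $t>0$, and $h=D(p)-D(pT_{2t})$. Then*

$$t^2\|pT_{2t}\Lambda^2\|_1\le h+\sqrt h.$$

**Proof of Lemma 2.** Now write $p_s=pT_s$, $f_s=p_s/\pi$ and $r_s=(p_s\Lambda)/p_s$. We use three facts. First, $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ and (2) give

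$$-\tfrac d{ds}D(p_s)=\tfrac12\sum_{i,j}c_{ij}(\nabla f_s)_{ij}(\nabla\ln f_s)_{ij}\ge\mathbb E_{p_s}[a^2],\qquad\text{so}\qquad\int_0^{2t}\mathbb E_{p_s}[a^2]\,ds\le h.\tag{3}$$

The other two follow from the identity $(2g\odot\Lambda g-\Lambda g^2)_i=\sum_jQ_{ij}(\nabla g)_{ij}^2$. Whenever $\dot\nu_s=-\nu_s\Lambda$ and $\dot g_s=\Lambda g_s$,

$$\tfrac d{ds}(\nu_sg_s^2)=\sum_{i,j}\nu_s(i)Q_{ij}(\nabla g_s)_{ij}^2 .\tag{4}$$

Since both $p_s$ and $p_s\odot r_s$ solve $\dot\nu=-\nu\Lambda$, we also have

$$-\tfrac d{ds}(p_sr_s^2)=\mathbb E_{p_s}[(\nabla r_s)^2].\tag{5}$$

*First derivative.* Let $\mathcal I=p_tr_t^2$, and put $g_s=T_{t-s}r_t$ for $0\le s\le t$. Then $\mathcal I=p_s\Lambda g_s=\mathbb E_{p_s}[a\nabla g_s]$ for every such $s$. Integrating and using Cauchy–Schwarz, (3) and (4) gives $t\mathcal I\le\sqrt{h\mathcal I}$. Thus $\sqrt{\mathcal I}\le\sqrt h/t$.

*Second derivative.* Fix $\|g\|_\infty\le1$, and now put $g_s=T_{2t-s}g$ for $t\le s\le2t$. Apply (2) to the antisymmetric function $\frac12(r_s(i)+r_s(j))(\nabla g_s)_{ij}$. This gives

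$$p_{2t}\Lambda^2g=\mathbb E_{p_s}[r_s(i)\nabla g_s]=\mathbb E_{p_s}[a\,r_s(i)\nabla g_s]+\mathbb E_{p_s}\Big[\tfrac{1-a}2\nabla r_s\nabla g_s\Big].\tag{6}$$

Let $\nu_s=(p_t\odot r_t^2)T_{s-t}$, a nonnegative measure of mass $\mathcal I$. By Cauchy–Schwarz, $p_s\odot r_s^2\le\nu_s$ entrywise. Hence (4) and (5) give

$$\int_t^{2t}\mathbb E_{p_s}[r_s(i)^2(\nabla g_s)^2]\,ds\le\mathcal I,\qquad\int_t^{2t}\mathbb E_{p_s}[(\nabla g_s)^2]\,ds\le1,\qquad\int_t^{2t}\mathbb E_{p_s}[(\nabla r_s)^2]\,ds\le\mathcal I .$$

Integrate (6), and use these bounds together with (3) and $|a|\le1$. We obtain $t|p_{2t}\Lambda^2g|\le(\sqrt h+1)\sqrt{\mathcal I}\le(h+\sqrt h)/t$. ∎

**Lemma 3.**

*(a) For $t>0$ and integers $1\le r\le2H$, $\|T_t\Lambda^r\|\le(4\sqrt{rH}/t)^r$.*

*(b) For integers $t\ge H^4$, $Q^{2t}=T_tR_t$, where $R_t$ is a function of $Q$ with $\|R_t\|\le13$.*

**Proof of Lemma 3.** (a) The theorem of [15] states that a symmetric Markov semigroup extends analytically to contractions $T_z$ on $L^q(\pi)$ in the sector $|\arg z|<\arccos|1-2/q|$, for $1<q<\infty$. For $q\ge2$, the sine of this angle is $2\sqrt{q-1}/q>q^{-1/2}$. Cauchy's estimate on the circle $|z-t|=t/\sqrt q$ and (1) give

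$$\|T_t\Lambda^r\|\le N^{2/q}\,r!\,(\sqrt q/t)^r.$$

Take $q=4H/r$ and use $r!\le r^r$.

(b) We have $R_t=Q^t\psi(\Lambda)$ with $\psi(x)=((1-x)e^x)^t$. For complex $|x|\le1/2$, $|\ln(1-x)+x|\le|x|^2$. Thus $|\psi|\le e$ on $|x|=t^{-1/2}$, and the $j$th Taylor coefficient of $\psi$ has modulus at most $e\,t^{j/2}$.

Let $\psi_J$ collect the terms of degree below $J=\lceil H\rceil$. Lemma 1 gives $\sqrt t\,\delta_{\lfloor t/J\rfloor}\le1/2$, so

$$\|Q^t\psi_J(\Lambda)\|\le e\sum_{j<J}\big(\sqrt t\,\delta_{\lfloor t/J\rfloor}\big)^j\le2e.$$

For $x\in[0,1]$ and $y=x\sqrt t$, we have $|\psi(x)-\psi_J(x)|\le7(2y)^J$. For $y\le1/2$, this follows by summing the tail. For $y>1/2$, it follows from $0\le\psi(x)\le1$ and $|\psi_J(x)|\le2e(2y)^J$. Therefore

$$(1-x)^t|\psi(x)-\psi_J(x)|\le7e^{-tx}(2x\sqrt t)^J\le7\Big(\frac{2J}{e\sqrt t}\Big)^J\le\frac7N .$$

By (1) with $q=2$, the remainder has norm at most 7. ∎

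**Proof of Theorem 1.** We treat even and odd depths separately. Let $\nu$ be $u_0-u_1$ or $(u_0-u_1)P$. In both cases $\nu=p-p'$ for probability vectors $p,p'$, and we must approximate $\nu Q^l$ for every exponent $l\ge0$.

Iterating $Q^m=I-\Lambda\sum_{l<m}Q^l$ writes $Q^m$ as a polynomial in $Q$ of degree below $d$, plus $(-\Lambda)^d$ times a sum of $\binom md$ powers of $Q$. So for $0\le m\le b$,

$$\operatorname{dist}_{\ell_1}\big(\nu Q^{l+m},\operatorname{span}\{\nu Q^l,\dots,\nu Q^{l+d-1}\}\big)\le\binom md\|\nu Q^l\Lambda^d\|_1\le\Big(\frac{eb}d\Big)^d\|\nu Q^l\Lambda^d\|_1 .\tag{7}$$

The last norm is nonincreasing in $l$. We cut a window of $w$ exponents into blocks of $\lceil b\rceil$ consecutive integers, and select $d$ consecutive exponents from the start of each block. This selects at most $d(1+w/b)$ exponents.

*Small exponents.* Let $d=\lceil\log_2(2/\eta)\rceil$, and select all exponents below $2dH$. For each power of two $t\in[dH,16H^4]$, consider the window $[t,2t)$. By Lemma 1,

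$$\|\nu Q^t\Lambda^d\|_1\le2\bar\delta^{\,d},\qquad\bar\delta=C\big(d\sqrt H/t+d^2H^2/t^2\big).$$

With $b=d/(2e\bar\delta)$, the error in (7) is at most $2\cdot2^{-d}\le\eta$. The window costs $O(d\sqrt H+d^2H^2/t)$ exponents. There are $O(\ln H)$ such windows, so the total is $O(H\ln(2/\eta))$.

This total is $O(K)$. For $\eta\ge1/H$, use $K\asymp H/\sqrt\eta$. For $\eta<1/H$, write $\ln(2/\eta)=\ln(2H)+\ln(1/(\eta H))$ and note that the last term is at most $H$.

*Intermediate exponents.* For each power of two $t\in[H^4,N^4]$, consider the window $[8t,16t)$. There are between $H$ and $6H$ such windows. Put

$$h_t=D(pT_t)-D(pT_{4t})+D(p'T_t)-D(p'T_{4t}),\qquad x_t=\frac{1+h_t}{\eta H}.$$

Then $h_t\le4H$, and telescoping gives $\sum_th_t\le8H$.

Factor $Q^{8t}=T_t\,T_{2t}\,T_t\,R_{4t}$. Applying Lemma 2 to $pT_t$ and $p'T_t$, and then Lemma 3, gives

$$\|\nu Q^{8t}\Lambda^{r+2}\|_1\le\frac{26(1+h_t)}{t^2}\Big(\frac{4\sqrt{rH}}t\Big)^r\qquad(0\le r\le2H),\tag{8}$$

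where the last factor is 1 for $r=0$. There are two cases.

- If $x_t\le1$, take $d=2$ and $b=\frac t4\sqrt{\eta/(1+h_t)}$. Since $\binom m2\le b^2/2$, the error is at most $\eta$. The cost is $O(\sqrt{Hx_t})$.
- If $x_t>1$, take $r=\lceil\ln x_t\rceil\le2H$, $d=r+2$ and $b=\frac t{30}\sqrt{r/H}$. By (7) and (8), the error is at most $26(e/30)^2\eta x_t(4e/30)^r\le\eta x_te^{-r}\le\eta$. The cost is $O(\sqrt{rH})$.

In both cases the cost is $O(\sqrt{H\ln(1+x_t)})$. The function $\sqrt{\ln(1+x)}$ is increasing and concave, and the average of the $x_t$ is at most $14/(\eta H)$. By Jensen's inequality, the total cost is $O(K)$.

*Large exponents.* Every eigenvalue of $P$ other than 1 has modulus at most $1-N^{-3}$. The upper end is the standard spectral gap bound $1/(\text{diameter}\times\text{volume})$ on each component, and the lower end follows from $P_{ii}\ge1/N$. By (1), $\|\nu Q^l-\nu Q^{N^4}\|_1\le2Ne^{-N}\le\eta$ for all $l\ge N^4$, so one more exponent suffices.

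These ranges cover all exponents, which proves the first claim. The second follows from $\|\sum_iv_ix_i\|\le\|v\|_1$. ∎

**Proof of Corollary 1.** On a block of exponents $[l,l+m]$, linear interpolation between the endpoints has error at most $m^2\|\nu Q^l\Lambda^2\|_1/8$. We select both endpoints of each block, with blocks short enough that this error is at most $\eta$.

Select all exponents below $2H$. For powers of two $t\in[H,16H^4]$, the bound $\|\nu Q^t\Lambda^2\|_1\le2\delta_{t/2}^2$ shows that $[t,2t)$ costs $O(1+t\delta_{t/2}/\sqrt\eta)$ endpoints. By (8) with $r=0$, each intermediate window costs $O(\sqrt{(1+h_t)/\eta})$. Large exponents cost one more. By Lemma 1 and $\sum_th_t\le8H$, the total is $O(H/\sqrt\eta)$.

Thus every $\mu_L$ is within $\eta$ of a convex combination of the $\mu_\tau$, $\tau\in\mathcal T'$. After the deletion, each such $\mu_\tau$ has norm at most $b_k(\tau)$. ∎

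## Appendix B. Proof of Theorem 2

Let $A=1000$ and $C_0=2048\pi^2(A+1)$, where $\pi$ is now the usual constant. Let $M_0\ge C_0$ be a sufficiently large absolute integer.

**Lemma 4.** *Let $N$ be even. Let $M,R\ge1$ be integers with $M_0\le M\le H/5000$ and $C_0R^2\le M^2/2$. There are a dataset with property 1 of Theorem 2, an integer $E\ge H/10^4$, a number $\gamma\ge e^{-C_0R^2/M}/(2M)$, and $RE$ orthonormal vectors, each within distance $1/4$ of $\mu_L/\gamma$ for some $L\le N$.*

**Proof of Lemma 4.**

*Step 1: the graph.* Put $G=\lfloor H/(5000M)\rfloor$, $E=MG$ and $J=AE$. The graph contains $M$ disjoint chains, each with layers $0,\dots,J$.

Split layers $1,\dots,J$ of chain $a$ into $G$ consecutive segments of $AM$ layers, numbered $q=(a-1)G+1,\dots,aG$. Let $j_q$ be the first layer of segment $q$. Its *core* consists of the layers $j_q+M\le j<j_q^+$, where $j_q^+=j_q+(A-1)M$. Set $\rho_j=A^{-q}$ throughout segment $q$, and $\rho_0=1$.

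Let $n=2\lfloor N^{2/3}\rfloor$ and $b=\lfloor N/(3Mn)\rfloor$. In each chain, layer 0 has $bn$ nodes and every other layer has $n$. The edges are as follows.

- Each node of layer 1 has $b$ neighbors in layer 0, and each node of layer 0 has exactly one neighbor.
- For $1\le j<J$, layers $j$ and $j+1$ are joined by a $3^jb$-regular bipartite graph.
- Each layer $j\ge1$ contains a regular graph that brings its degrees, self-loops included, to $\bar d_j=4\cdot3^{j-1}b/\rho_j$.

These graphs exist because $n$ is even and $\bar d_j\le4(3^AA)^Eb\le4N^{1/4+1/3}<n$.

The group $\mathcal S_0$ consists of the chains, padded with isolated nodes to size $N/2$. The group $\mathcal S_1$ consists of $N/2$ isolated nodes. The layers numbered 0 hold a fraction $\alpha\in[1/2,2/3]$ of $\mathcal S_0$. All other layers together hold a fraction at most $N^{-1/4}$.

*Step 2: locating the walk.* The layer index $V_t$ of the walk is a birth–death chain, with transition matrix $W$. From 0 it moves up with probability $1/2$. From $j\ge1$ it moves down with probability $\rho_j/4$ and, if $j<J$, up with probability $3\rho_j/4$. Start it at 0, and let $\tau_j$ be the hitting time of $j$. The passage times $\sigma_j=\tau_{j+1}-\tau_j$ are independent. We need three estimates.

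(a) The function $\phi(i)=2^{-i}$ satisfies $W\phi\le(1-\rho_j/8)\phi$ on $\{0,\dots,j\}$, for $j<J$. Hence $\Pr(\sigma_j>t)\le(1-\rho_j/8)^t$. Comparison with a geometric variable gives

$$\mathbb E\sigma_j^2\le128/\rho_j^2,\qquad\mathbb Ee^{\theta\sigma_j}\le e^{16\theta/\rho_j}\quad(0\le\theta\le\rho_j/16).\tag{9}$$

Suppose that $\rho_i\ge A^{-q}$ for all $i<j$, and that $\sum_{i<j}\rho_i^{-1}\le4MA^q$. Taking $\theta=A^{-q}/16$ gives $\Pr(\tau_j>80MA^q)\le e^{-M}$.

(b) The chain is reversible with respect to the layer volumes, which grow by a factor of at least 3 per layer. So $W^t(j,i)\le3^{i-j}$ for $i\le j$ and all $t$. Given $\tau_j\le t$, the event $V_t\le j-M$ therefore has probability at most $2e^{-M}$.

(c) At each step, a move from a layer of segment $q$ has conditional probability at most $A^{-q}$. By the exponential Markov inequality, $k$ or more such moves occur in $t$ steps with probability at most $\exp(7tA^{-q}-2k)$.

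Now fix $q$ and a time $t\in[80MA^q,81MA^q]$. In any chain, the sum of $\rho_j^{-1}$ over layer 0 and the segments numbered below $q$ is at most $1+AM\sum_{1\le q'<q}A^{q'}\le2MA^q$. We obtain:

- In the chain containing segment $q$, with probability at least $1-4e^{-M}$, the walk is in core $q$ at time $t$ and has not yet hit $j_q^+$. Use (a) and (b) with $j=j_q+2M$, and (c) with $k=(A-1)M$.
- In an earlier chain, the walk is in a core with probability at most $3e^{-M}$. Use (a) and (b) with $j=J$.
- In a later chain, the walk is in a core with probability at most $e^{-M}$. Use (c) with $k=M$ for its first segment, whose number is at least $q+1$.

*Step 3: the features.* For each $q$, let $\Delta_q=\lfloor MA^q/R\rfloor$, and define frequencies and depths by

$$\omega_f=\frac{2\pi f}{R\Delta_q},\qquad t_{q,l}=80MA^q+l\Delta_q\qquad(0\le f,l<R).$$

Then $\omega_f\le4\pi R/(MA^q)$ and $t_{q,l}\le81MA^q\le N$.

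Let $\tau$ be the hitting time of $j_q^+$. For a walk started at $j\le j_q^+$, put $\psi_f(j)=\mathbb E_je^{-\mathrm i\omega_f\tau}$. Then $|\psi_f|\le1$, and conditioning on the first step gives

$$W\psi_f=e^{\mathrm i\omega_f}\psi_f\quad\text{on }\{0,\dots,j_q^+-1\}.\tag{10}$$

For $j<j_q^+$ we have $64\omega_f^2/\rho_j^2\le1/2$. Also $\sum_{j<j_q^+}\rho_j^{-2}\le(A+1)MA^{2q}$. Independence of the passage times, $\cos x\ge1-x^2/2$ and (9) give

$$|\psi_f(0)|\ge\prod_{j<j_q^+}\big(1-64\omega_f^2/\rho_j^2\big)\ge\exp\Big(-128\,\omega_f^2\sum_{j<j_q^+}\rho_j^{-2}\Big)\ge\beta:=e^{-C_0R^2/M}.$$

So $g_f=\beta\psi_f/\psi_f(0)$ satisfies $|g_f|\le1$ and $g_f(0)=\beta$.

Take the feature space to be $(\mathbb C^R)^E$, identified with $\mathbb R^{2RE}$. A node in layer $j$ of core $q$ receives $R^{-1/2}(g_f(j))_f$ in block $q$ and zero elsewhere. All other nodes of $\mathcal S_0$ receive zero. The nodes of $\mathcal S_1$ receive a copy of the features of $\mathcal S_0$, which gives property 1.

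*Step 4: the gaps.* Let $v_{q,l}$ equal $R^{-1/2}(e^{\mathrm i\omega_ft_{q,l}})_f$ in block $q$ and zero elsewhere. These $RE$ vectors are orthonormal, by orthogonality of the discrete Fourier basis.

Fix $t=t_{q,l}$. In the chain containing segment $q$, consider the random vector, placed in block $q$,

$$Y=R^{-1/2}\big(e^{\mathrm i\omega_f(t-t\wedge\tau)}g_f(V_{t\wedge\tau})\big)_f .$$

It has norm at most 1. By (10) and optional stopping, $\mathbb EY=\beta v_{q,l}$. By Step 2, $Y$ equals the feature vector at the walk's position with probability at least $1-4e^{-M}$. The mean of that feature vector is therefore within $8e^{-M}$ of $\beta v_{q,l}$. In every other chain, the mean has norm at most $3e^{-M}$.

With $\gamma=\alpha\beta/M$, it follows that

$$\text{the walks started in layer 0 contribute to }\mu_t\text{ a vector within }8e^{-M}\text{ of }\gamma v_{q,l}.\tag{11}$$

The remaining nodes of $\mathcal S_0$ and the nodes of $\mathcal S_1$ contribute at most $2N^{-1/4}\le2e^{-M}$ in norm. Since $\gamma\ge e^{-M/2}/(2M)$ and $M\ge M_0$, the total error is at most $10e^{-M}\le\gamma/4$. ∎

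**Proof of Theorem 2.** Choose

$$M=\Big\lfloor\min\Big\{\frac1{24\eta},\frac H{5000}\Big\}\Big\rfloor,\qquad r=\min\Big\{\ln\frac1{8\eta M},\frac M2\Big\},\qquad R=\big\lfloor\sqrt{rM/C_0}\big\rfloor .$$

For small $\eta_0$ and large $N_0$, we have $M\ge M_0$, $r\ge1$ and $R\ge1$. Lemma 4 applies and gives $\gamma\ge e^{-r}/(2M)\ge4\eta$.

Suppose that $\|(I-\Pi_{\mathcal U})\mu_L\|\le\eta$ for all $L\le N$. Each of the $RE$ orthonormal vectors $v$ then has $\|(I-\Pi_{\mathcal U})v\|\le1/2$. Hence

$$\dim\mathcal U=\operatorname{tr}\Pi_{\mathcal U}\ge\sum_v\|\Pi_{\mathcal U}v\|^2\ge\tfrac34RE.\tag{12}$$

The right side is $\Omega(H\sqrt{rM})$. If $M=\lfloor1/(24\eta)\rfloor$, this is $\Omega(H/\sqrt\eta)$, and $K\le H/\sqrt\eta$ always holds.

Otherwise $M\asymp H$. The number $y=1/(8\eta M)$ is at least 3 and at least $1/(\eta H)$, so $\ln(1+1/(\eta H))\le2\ln y$. Since $\eta\ge1/N$, we also have $\ln(1+1/(\eta H))=O(M)$. Thus $r=\Omega(\ln(1+1/(\eta H)))$, and again $\dim\mathcal U=\Omega(K)$. This proves property 2. For odd $N$, use groups of sizes $(N-1)/2$ and $(N+1)/2$, giving $\mathcal S_1$ one extra isolated node with zero features. The estimates are unchanged.

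For property 3, let $\tilde\mu=(I-\Pi_{\mathcal U})\mu_L$. The groups have equal size, so the gradient of the training objective at $w=0$ is $-\tilde\mu/4$. Its Hessian lies between $\lambda I$ and $(\lambda+\frac14)I$. The minimizer is therefore $w=\bar S^{-1}\tilde\mu/4$, where $\bar S$ is the average Hessian on the segment from $0$ to $w$. Hence $\tilde\mu^\top w\ge\|\tilde\mu\|^2/(4\lambda+1)$. ∎

## Appendix C. Proof of Theorem 3

Use the graph of Lemma 4 with $M=M_0$ and $R=1$. The only frequency is zero, so the feature assigned there to core $q$ is $\beta e_q$, a multiple of a real basis vector. We may thus take $F=E$, with $H/10^4\le F\le H$.

A walk started uniformly on layer 0 stays uniform within each layer, because the connections between layers are regular. Its mean feature vector depends only on the layer averages. It therefore suffices to arrange the Gaussian nodes into layers with the right averages.

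Gaussian concentration gives $\|x_i\|\le(\sqrt F+2\sqrt H)/(3\sqrt H)\le1$ for all nodes, with probability at least $1-1/N$.

Before looking at the features, assign nodes of $\mathcal S_0$ to all layers outside the cores. Also reserve a separate pool of $\lfloor N^{5/6}\rfloor$ nodes of $\mathcal S_0$ for each of the $O(H)$ core layers. Fill each layer of core $q$ with the first $n$ nodes of its pool whose $q$th coordinate exceeds $1/6$. A node qualifies with probability $N^{-1/8+o(1)}$, and $5/6-1/8>2/3$. So all layers are filled with probability $1-o(1)$. Unused nodes remain isolated.

The accepted vectors in a layer of core $q$ are i.i.d., with bounded second moment and mean $\theta e_q$, where $1/6\le\theta\le1$ does not depend on $q$. By Chebyshev's inequality and a union bound, with probability $1-o(1)$ every core layer has average within $N^{-1/4}$ of its mean. Likewise, every other layer and both groups have averages of norm at most $N^{-1/4}$. In particular, $\|\mu_0\|=o(1)$. Subtracting the layer sums from the sum over $\mathcal S_0$ shows that the isolated nodes contribute $o(1)$ to every $\mu_L$. So do the walks started outside layer 0.

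Put $\gamma'=\theta\gamma/\beta=\theta\alpha/M_0\ge1/(12M_0)$. Rescaling (11) by $\theta/\beta$, and using $8e^{-M}\le\gamma/5$, gives

$$\|\mu_{t_{q,0}}-\gamma'e_q\|\le\gamma'/5+o(1)\le\gamma'/4\qquad(q=1,\dots,F).$$

Take $\eta_1=1/(48M_0)$. The trace argument in (12) shows that $B(\mathcal U)\le\eta_1$ forces $\dim\mathcal U\ge3F/4$. ∎
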